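# SECOND-ORDER OPTIMAL SEQUENTIAL FILTERING WITH ASSIGNED RISK

Claude

*Autonomous unpublished manuscript*

A periodic signal observed in white Gaussian noise must be estimated with mean integrated squared error at most $\varepsilon$ over a given Sobolev ball of order $\gamma>0$. For each $\alpha\in(\gamma,2\gamma)$ we find the second term, as $\varepsilon\to0$, of the minimax mean stopping time over a Sobolev ball of order $\alpha$. The relative excess over Pinsker's sample size is asymptotic to an explicit multiple of $\varepsilon^{(2\gamma-\alpha)/(\alpha(2\gamma+1))}$. It is attained by one three-stage estimate that uses neither $\alpha$ nor the radius of the smoother ball. This sharpens the first-order theorem of Efromovich (1995).

*Key words and phrases.* Adaptation, assigned risk, Pinsker's constant, second-order efficiency, stopping time.

## 1. Introduction.

Suppose that we observe $dY(t)=f(t)\,dt+dW(t)$, where $W$ is a standard Wiener process and $f$ has period one. Each period counts as one observation. Let $\theta_j$, $j\ge0$, be the coefficients of $f$ in the trigonometric basis $\{\varphi_j\}$ of $L_2(0,1)$. Put $\omega_j=2\pi\lceil j/2\rceil$ and
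$$\mathscr F(\alpha,Q)=\Big\{f:\ \sum_{j\ge0}(1+\omega_j^{2\alpha})\theta_j^2\le Q\Big\}.$$
By the theorem of Pinsker (1980), the fixed sample size needed for a mean integrated squared error (MISE) of $\varepsilon$ over this ball is asymptotic to
$$n=n(\alpha,Q,\varepsilon)=(P/\varepsilon)^{1/\beta},\qquad \beta=\frac{2\alpha}{2\alpha+1},\qquad P=[(2\alpha+1)Q]^{1-\beta}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\beta}.\tag{1.1}$$

When $\alpha$ and $Q$ are unknown, the sample size has to be a stopping time $\tau$. Efromovich (1995) calls a sequential estimate *sharp* if its maximal MISE is at most $\varepsilon(1+o(1))$ and its maximal mean stopping time is $n(1+o(1))$. He proves that sharp adaptation is possible over $\gamma<\alpha\le2\gamma$ for a given $\gamma\ge\frac12$, and impossible over $\gamma\le\alpha\le2\gamma$. He also notes that the exact constraint MISE $\le\varepsilon$ had been treated only for $\gamma<\alpha\le\frac54\gamma$ [Efromovich and Pinsker (1989)].

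Regression models are studied in Efromovich (2007, 2008). The same factor two limits adaptive confidence balls [Cai and Low (2006), Robins and van der Vaart (2006), Bull and Nickl (2013)]. Nickl and Szabó (2016) obtain a sharp adaptive ball for self-similar signals.

These results concern rates or leading constants. They do not determine how many extra observations adaptation costs inside the admissible range. In parametric problems this is the subject of second-order sequential theory [Woodroofe (1977), Hall (1981)]. We know of no earlier answer for the present problem, even for the order of the excess.

Fix $\gamma>0$ and $R>0$, and require
$$\sup_{f\in\mathscr F(\gamma,R)}E_f\|\hat f-f\|^2\le\varepsilon .\tag{1.2}$$
Our main result is that, for every $\alpha\in(\gamma,2\gamma)$ and $Q>0$, as $\varepsilon\to0$,
$$\inf\ \sup_{f\in\mathscr F(\alpha,Q)}E_f\tau=n\Big[1+(K+o(1))\Big(\frac Tn\Big)^{4\gamma/(2\gamma+1)}\Big],\qquad T=R^{1/(4\gamma)}\varepsilon^{-1-1/(4\gamma)}.\tag{1.3}$$
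The infimum is over all sequential estimates satisfying (1.2), and
$$K=\frac{2\gamma+1}{\beta}\,\kappa(\beta)^{-2\gamma/(2\gamma+1)},\qquad \kappa(x)=\frac{\pi(2\gamma+1)(4\gamma+1)(2+x)}{24\gamma}.\tag{1.4}$$
A single estimate, depending only on $\gamma$, $R$ and $\varepsilon$, attains (1.3) for all these $\alpha$ and $Q$.

Here $T$ is the order of the time needed to detect a signal of energy $\varepsilon$ in $\mathscr F(\gamma,R)$ [Ingster (1982)]. The relative excess in (1.3) has order $\varepsilon^{(2\gamma-\alpha)/(\alpha(2\gamma+1))}$, and the exponent vanishes exactly at the boundary $\alpha=2\gamma$. The excess can be large well inside the range. For $\gamma=1$ and $\alpha=\frac32$, adaptation costs a multiple of $n^{11/12}$ observations.

The following informal argument explains (1.3). Before stopping, one has to estimate the energy of $f$ at frequencies that the filter discards. Inspecting frequencies up to $N$ leaves a bias $RN^{-2\gamma}$, which must be set aside from the allowance $\varepsilon$. It also creates a centered error with variance of order $N/n^2$. This error averages out in the MISE. It still increases $E\tau$, because the required time is a convex function of the remaining allowance. The two relative costs have orders $RN^{-2\gamma}/\varepsilon$ and $N/(n\varepsilon)^2$, and (1.3) is their balance.

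Several tools are borrowed. The weights of the energy estimate and the profile of the least favorable high-frequency signal are those of Ermakov (1990); see also Ji and Nussbaum (2012). The prior with random signs goes back to Ingster. The change of measure is in the spirit of Brown and Low (1996). Three-stage sampling follows Hall (1981). The last step of the estimate is a variant of the star algorithm of Audibert (2007) and of the midpoint estimate of Kanade, Rebeschini and Vaškevičius (2022).

Section 2 states the results and defines the estimate, and Section 3 contains the proofs. Only the white noise model is treated. The logarithmic factors in the construction are chosen to simplify the proofs and are not tuned for practice.

## 2. Second-order filtering with assigned risk.

At integer times $t$ we observe
$$X_j(t)=\int_0^t\varphi_j\,dY=t\theta_j+W_j(t),\qquad j\ge0,$$
where the $W_j$ are independent standard Gaussian random walks. A sequential estimate is an integer-valued stopping time $\tau$ together with an estimate $\hat f$ based on the first $\tau$ observations. Randomization is allowed. All limits are taken as $\varepsilon\to0$, and
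$$g=\ln(1/\varepsilon),\qquad \sigma(t)=(T/t)^{2\gamma/(2\gamma+1)},\qquad \Delta=g^3\big(\varepsilon+\varepsilon^{1/(2\alpha)}\big).$$

We begin with a benchmark for known $\alpha$ and $Q$. Its first-order form is Theorem 2.1 in Efromovich (1995). Remainders for fixed samples are studied by Allard (2025).

**THEOREM 2.1.** *Let $\alpha,Q>0$ be given. The infimum of $\sup_{\mathscr F(\alpha,Q)}E_f\tau$ over sequential estimates with MISE at most $\varepsilon$ on $\mathscr F(\alpha,Q)$ equals $n(1+O(\Delta))$.*

In the adaptive setting we let $R$ be either a constant or a given function of $\varepsilon$ with $\ln R=o(g)$. Note that
$$\sigma^2(n)\asymp R^{1/(2\gamma+1)}\varepsilon^{(2\gamma-\alpha)/(\alpha(2\gamma+1))}.\tag{2.1}$$
Put $M=(4R/\varepsilon)^{1/(2\gamma)}$ and
$$\mathscr H=\Big\{f:\ \|f\|^2\le\varepsilon^{-1},\ \sum_{\omega_j>M}\omega_j^{2\gamma}\theta_j^2\le R\Big\}.$$
For small $\varepsilon$ this set contains $\mathscr F(\gamma,R)$. It also eventually contains each fixed $\mathscr F(\alpha,Q)$ with $\alpha>\gamma$, because $QM^{-2(\alpha-\gamma)}=o(R)$.

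**THEOREM 2.2.** *Let $0<\gamma<\alpha\le2\gamma$, $Q>0$ and $\ln R=o(g)$.*

(a) *If $\sigma(n)\to0$, then every sequential estimate satisfying (1.2) has*
$$\sup_{f\in\mathscr F(\alpha,Q)\cap\mathscr F(\gamma,R)}E_f\tau\ge n\big[1+(K-o(1))\sigma^2(n)\big].$$

(b) *The estimate $\mathscr E$ defined below uses only $\gamma$, $R$ and $\varepsilon$. There is an $\varepsilon_0>0$, not depending on $\alpha$ or $Q$, such that its MISE is at most $\varepsilon$ on $\mathscr H$ for all $\varepsilon\le\varepsilon_0$.*

(c) *If $\sigma(n)\le g^{-21}$ for small $\varepsilon$, then the stopping time of $\mathscr E$ satisfies*
$$\sup_{f\in\mathscr F(\alpha,Q)}E_f\tau\le n\big[1+(K+o(1))\sigma^2(n)\big].$$

*Parts* (a) *and* (c) *are uniform in $Q$ on compact subsets of $(0,\infty)$.*

For constant $R$ and $\alpha<2\gamma$, both conditions on $\sigma(n)$ hold by (2.1), and we obtain (1.3). Since $\Delta=o(\sigma^2(n))$, Theorem 2.1 shows that the second term is due entirely to adaptation.

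We do not compute $\varepsilon_0$. For $\varepsilon>\varepsilon_0$, the projection estimate on $\{\omega_j\le M\}$ with $\lceil2(M+1)/\varepsilon\rceil$ observations satisfies (1.2).

Letting $R$ vary recovers both halves of Efromovich's theorem. The restriction $\gamma\ge\frac12$ disappears, the risk bound becomes exact, and the negative part holds with fixed radii.

**COROLLARY 2.1.** *Let $\gamma>0$.*

(i) *One estimate, depending only on $\gamma$ and $\varepsilon$, is sharp on every $\mathscr F(\alpha,Q)$ with $\gamma<\alpha\le2\gamma$. On each such ball its MISE is at most $\varepsilon$ for all sufficiently small $\varepsilon$.*

(ii) *For fixed $R,Q>0$, no estimate with MISE at most $\varepsilon(1+o(1))$ on $\mathscr F(\gamma,R)$ is sharp on $\mathscr F(2\gamma,Q)$.*

We now construct $\mathscr E$. A *filter* is a sequence $\lambda_j\in[0,1]$ that vanishes for $\omega_j>M$. With $t$ observations, the estimate $\sum\lambda_jt^{-1}X_j(t)\varphi_j$ has MISE
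$$\rho(\lambda,t)=B(\lambda)+D(\lambda)/t,\qquad B(\lambda)=\sum(1-\lambda_j)^2\theta_j^2,\qquad D(\lambda)=\sum\lambda_j^2 .$$
Consider Pinsker's filters $p$ and their deformations $p^h$,
$$p_j=\big(1-(\omega_j/\Omega)^{\alpha'}\big)_+,\qquad 1-p_j^h=(1-p_j)\sqrt{1-2hp_j},\tag{2.2}$$
where $\alpha'\in[\gamma,2\gamma]$, $\Omega\in[1,M]$ and $|h|\le\frac14$. Note that $\frac34p_j\le p_j^h\le1$. The parameter $h$ lets the filter respond optimally to fluctuations of the stopping time.

In the supremum norm, $p^h$ is Lipschitz in $(\alpha',\Omega,h)$. We can therefore fix a set $\Lambda$ of at most $\varepsilon^{-C}$ filters that approximates every $p^h$ within $\varepsilon^2/M$. We include in $\Lambda$ the projection filter $1\{\omega_j\le M\}$.

Let $t_-$ be the least positive integer with $\sigma(t_-)\le g^{-20}$, and let $t_+=\lceil4M/\varepsilon\rceil$. Define
$$\eta(t)=g^5\sigma(t),\qquad N(t)=\big[\kappa(g/\ln t)R\varepsilon t^2\big]^{1/(2\gamma+1)},\qquad V(\lambda,t)=\max\Big\{\frac{D(\lambda)}t,\frac{\varepsilon}{\ln t}\Big\}.$$
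Put $w_j(t)=1$ if $\omega_j\le M$, and $w_j(t)=(1-(\omega_j/N(t))^{2\gamma})_+$ otherwise. From observations $k+1,\dots,l$ we estimate $B(\lambda)$ by
$$\hat B(\lambda;k,l,t)=\sum_jw_j(t)(1-\lambda_j)^2\Big[\Big(\frac{X_j(l)-X_j(k)}{l-k}\Big)^2-\frac1{l-k}\Big].$$

*Stage 1.* Let $\hat t$ be the least integer $t\in[t_-,t_+]$ such that
$$\min_{\lambda\in\Lambda}\big\{\hat B(\lambda;0,\lceil t/g\rceil,t)+V(\lambda,t)\big\}\le\varepsilon,\tag{2.3}$$
or $t_+$ if there is none. This stage ends at the stopping time $\nu=\lceil\hat t/g\rceil$. Set
$$t_1=\lceil\hat t(1-3\eta(\hat t))\rceil,\qquad t_2=\lceil\hat t(1+3\eta(\hat t))\rceil,\qquad \hat\varepsilon=\varepsilon-(1+g^{-1})RN(\hat t)^{-2\gamma}.$$

*Stage 2.* Observe until time $t_1$, and put $\hat\rho(\lambda,t)=\hat B(\lambda;\nu,t_1,\hat t)+D(\lambda)/t$. Let $\tau$ be the least integer $t\in[t_1,t_2]$ such that
$$\min_{\lambda\in\Lambda}\hat\rho(\lambda,t)\le\hat\varepsilon,\tag{2.4}$$
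or $t_2$ if there is none.

*Stage 3.* Observe until time $\tau$. Let $\hat\lambda$ minimize $\hat\rho(\cdot,\tau)$ over $\Lambda$, and let $\lambda'$ minimize it over $\{(\hat\lambda+\lambda)/2:\lambda\in\Lambda\}$. The estimate is $\mathscr E=(\hat f,\tau)$, where
$$\hat f=\sum_j\tilde\lambda_j\tau^{-1}X_j(\tau)\varphi_j,\qquad \tilde\lambda=(\hat\lambda+\lambda')/2 .\tag{2.5}$$

All $\tau$ observations enter (2.5). Discarding the first stage would cost more than the second term of (1.3).

## 3. Proofs.

Throughout, $\varepsilon$ is sufficiently small, and $c,C$ are positive constants that do not depend on $f$ or $\varepsilon$. All bounds are locally uniform in $Q$. We first collect some calculations.

If $F$ has bounded variation and vanishes on $[1,\infty)$, then
$$\sum_jF(\omega_j/x)=\frac x\pi\int_0^1F+O(1).\tag{3.1}$$
Put $J=n\varepsilon\asymp\varepsilon^{-1/(2\alpha)}$ and $q=3\alpha/(3\alpha+1)$. From now on $p$ and $p^h$ are given by (2.2) with $\alpha'=\alpha$ and $\Omega=\pi(1+1/\alpha)J$. By (3.1) and (1.1),
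$$\sum p_j=J+O(1),\quad \sum p_j^2=\beta J+O(1),\quad \sum p_j^3=\beta qJ+O(1),\quad Q\Omega^{-2\alpha}=(1-\beta)\varepsilon.\tag{3.2}$$

Let $f\in\mathscr F(\alpha,Q)$. Then $B(p)\le(1-\beta)\varepsilon$, and
$$B(p^h)=B(p)-2h\sum(1-p_j)^2p_j\theta_j^2,\qquad (p_j^h)^2=p_j^2+(2h+h^2)p_j^2(1-p_j)+O(|h|^3p_j).$$
Write $A=\varepsilon^{-1}\sum(1-p_j)^2p_j\theta_j^2-\beta(1-q)$, so that $|A|\le1$. Expanding $(1+z)^{-1}$, we get for $|h|,|z|\le\frac14$
$$\frac{\rho(p^h,n(1+z))}{\varepsilon}\le1-2Ah-\beta z+\beta qz^2+\beta(1-q)(z-h)^2+C\big(|h|^3+|z|^3+J^{-1}\big).\tag{3.3}$$

Since $\beta/q=(2+\beta)/3$, we have $\kappa(\beta)=\pi(2\gamma+1)(4\gamma+1)\beta/(8\gamma q)$. If $N=(\kappa R\varepsilon t^2)^{1/(2\gamma+1)}$ for a number $\kappa>0$, then
$$RN^{-2\gamma}=\kappa^{-2\gamma/(2\gamma+1)}\varepsilon\sigma^2(t),\qquad N=\kappa^{1/(2\gamma+1)}(\varepsilon t)^2\sigma^2(t).\tag{3.4}$$
In particular $N(t)/M\asymp\sigma(t)^{-1/\gamma}\to\infty$ uniformly in $t\ge t_-$. We write
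$$\delta=\kappa(\beta)^{-2\gamma/(2\gamma+1)}\sigma^2(n),\qquad\text{so that}\qquad K\sigma^2(n)=(2\gamma+1)\delta/\beta .$$

We also have
$$\varepsilon+(\varepsilon t)^{-1}\le\varepsilon^c\sigma^2(t),\qquad T\le t\le2t_+.\tag{3.5}$$
Indeed, each term on the left divided by $\sigma^2(t)$ is monotone in $t$, so it suffices to check the endpoints. There $\varepsilon T\asymp M^{1/2}$, $\varepsilon t_+\asymp M$ and $\sigma^2(t_+)\asymp M^{-2\gamma/(2\gamma+1)}$, where $M=\varepsilon^{-1/(2\gamma)+o(1)}$. In parts (a) and (c) of Theorem 2.2 we have $\sigma(n)\to0$ and $J=o(M)$, so (3.5) applies at $t=n$.

Finally, let $\xi_j$ be independent standard normal variables, and let $(c_j)$ have finite support. With probability at least $1-6e^{-x}$,
$$\Big|\sum c_j\theta_j\xi_j\Big|\le\Big(2x\sum c_j^2\theta_j^2\Big)^{1/2},\qquad \Big|\sum c_j(\xi_j^2-1)\Big|\le3\Big(x\sum c_j^2\Big)^{1/2}+2x\max|c_j|.\tag{3.6}$$
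The first inequality is the Gaussian tail bound. The second is Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $(c_j)$.

**A Bayesian inequality.** Until the end of the proof of Theorem 2.2(a), let $n,J,\Omega,p$ be defined with $Q-\Delta$ in place of $Q$. This multiplies $n$ by $1-O(\Delta)$. It affects neither Theorem 2.1 nor, by (3.5), Theorem 2.2(a).

Let $I=\{j\ge1:\omega_j<\Omega\}$. Let $G$ be Pinsker's prior, under which the $\theta_j$, $j\in I$, are independent $N(0,v_j)$ with $v_j=p_j/(n(1-p_j))$. Put $S=\sum_I(1-p_j)^2\theta_j^2$ and
$$\mathscr S=\big\{(1-\beta)\varepsilon-n^{-1}\le S\le(1-\beta)\varepsilon,\ \ \|\theta_I\|^2\le\Delta\big\}.$$
By (3.2), signals supported on $I$ with $\theta_I\in\mathscr S$ belong to $\mathscr F(\alpha,Q)$. We claim that
$$G(\mathscr S)\ge cJ^{-1/2}.\tag{3.7}$$

Under $G$, the variable $S$ has mean $(1-\beta)\varepsilon+O(1/n)$ and variance of order $J/n^2$. Frequencies come in pairs, so $S$ is a sum of independent exponential variables and has a log-concave density. By the central limit theorem, its standardized density exceeds $0.1$ somewhere in $[-2,-1]$ and somewhere in $[1,2]$. It therefore exceeds $0.1$ on all of $[-1,1]$. Hence the first condition in $\mathscr S$ has probability at least $cJ^{-1/2}$.

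Next, $\sum v_j\le C(J^\alpha+J\ln J)/n\le C\Delta/g^2$, and Jensen's inequality gives $E_G\exp\{\|\theta_I\|^2/(4\sum v_j)\}\le\sqrt2$. So the second condition fails with probability at most $\sqrt2e^{-cg^2}$. This proves (3.7).

Let $\mu=G(\cdot\mid\mathscr S)$. Fix $k_0$ with $\beta(1-q)(k_0-2)\ge2$, and fix $0<a<q/(6k_0)$. For a stopping time $\tau$ define
$$\bar t=\min\{\max(\tau,\lceil an\rceil),\lfloor k_0n\rfloor\},\qquad z=\frac{\bar t}n-1,\qquad \psi(z)=\frac{qz^2}{1+z_+}-az^2 .$$
Then
$$\tau/n-1\ge z-2az^2,\qquad \psi(z)-2az^2\ge qz^2/(2k_0).\tag{3.8}$$
For the first inequality, note that $z-2az^2\le-1$ when $\tau<\bar t$.

**LEMMA 3.1.** *Let $\theta_I$ have law $\mu$. For $j\notin I$ let $\theta_j=\pm\sqrt{u_j}$, with symmetric signs independent of each other and of $\theta_I$. Suppose that finitely many $u_j$ are nonzero, $u_j\le C/(nJ)$, and $H=\sum u_j\le\varepsilon$. Then every sequential estimate with Bayes risk at most $\varepsilon$ satisfies*
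$$E\{z-\psi(z)\}\ge H/(\beta\varepsilon)-C_ag/J,$$
*where $E$ averages over the prior and the data.*

PROOF. Let $\Gamma=\{\tau\le\lfloor k_0n\rfloor\}$. Both $\Gamma$ and $\hat f1_\Gamma$ are determined by the data at time $\bar t$. The Bayes risk is therefore at least the expected loss on $\Gamma$ of the posterior mean $\theta^*$ at time $\bar t$. Stopping does not change the form of the posterior.

For $j\notin I$ the posterior variance is
$$u_j\big(1-\tanh^2(\sqrt{u_j}X_j(\bar t))\big)\ge u_j-u_j^2X_j^2(\bar t),$$
and $EX_j^2(\bar t)\le Cn$. These coordinates contribute at least $H\Pr(\Gamma)-C\varepsilon/J$.

Under $G$, the posterior of $\theta_I$ at time $t=n(1+y)$ is Gaussian, with variances and means
$$v_j(t)=\frac{v_j}{1+tv_j}=\frac{p_j}{n(1+yp_j)}\le\frac1t,\qquad \bar\theta_j(t)=v_j(t)X_j(t).$$
Under $\mu$, the posterior is this Gaussian law conditioned on $\mathscr S$. Let $\varpi$ be the mass that the Gaussian law at time $\bar t$ gives to $\mathscr S$. By Jensen's inequality, for every vector $x$,
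$$\exp\langle x,\theta_I^*-\bar\theta(\bar t)\rangle\le\varpi^{-1}\exp\{\|x\|^2/(2\bar t)\}.$$
Hence $\|\theta_I^*-\bar\theta(\bar t)\|^2\le2\ln(1/\varpi)/\bar t$.

The law of the stopped data under $\mu$ has density $\varpi/G(\mathscr S)$ with respect to its law under $G$. Thus $E\varpi^{-1}\le1/G(\mathscr S)$, and $E\ln(1/\varpi)\le Cg$ by (3.7). By conditional orthogonality, the coordinates in $I$ contribute at least
$$E\{1_\Gamma\|\bar\theta(\bar t)-\theta_I\|^2\}-C_ag/n .$$

Write $\|\bar\theta(t)-\theta_I\|^2=\sum_Iv_j(t)+\Phi(t)$. Then
$$\Phi(t)=\sum_Iv_j^2(t)\big[(W_j(t)-\theta_j/v_j)^2-t-1/v_j\big].$$
Let $\Phi^\circ(t)$ be the same sum with $v_j^2(t)$ replaced by $(p_j/n)^2$. Given $\theta$, this is a martingale, and $\Phi^\circ(0)=S-E_GS=O(1/n)$ on $\mathscr S$. Hence $E\Phi^\circ(\bar t)\ge-C/n$.

Under $G$, for each integer $t=n(1+y)\in[an,k_0n]$, both $\Phi(t)$ and $\Phi(t)-\Phi^\circ(t)$ have the form $\sum_Ic_j(\xi_j^2-1)$. Their coefficients are bounded by $C_a/n$ and $C_a|y|/n$, respectively. Let $\Xi$ be the least number such that $|\Phi(t)|\le\Xi$ and $|\Phi(t)-\Phi^\circ(t)|\le|y|\Xi$ for all these $t$. By (3.6), (3.7) and a union bound, under $\mu$,
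$$\Pr\{\Xi>C_a(\sqrt{xJ}+x)/n\}\le Cn\sqrt J\,e^{-x}.$$
Thus $E\Xi^2\le C_a\varepsilon^2g/J$. Since $z\ge1$ outside $\Gamma$,
$$E\{1_\Gamma\Phi(\bar t)\}\ge E\Phi^\circ(\bar t)-2E\{|z|\Xi\}\ge-a\beta\varepsilon Ez^2-C_a\varepsilon g/J .$$

Combining these bounds gives
$$1\ge\varepsilon^{-1}E\Big\{1_\Gamma\Big(H+\sum_Iv_j(\bar t)\Big)\Big\}-a\beta Ez^2-C_ag/J.\tag{3.9}$$
The identity $p/(1+zp)=p-zp^2+z^2p^3/(1+zp)$ and (3.2) show that, on $\Gamma$,
$$\varepsilon^{-1}1_\Gamma\Big(H+\sum_Iv_j(\bar t)\Big)\ge1+\frac H\varepsilon-\beta z+\frac{\beta qz^2}{1+z_+}-\frac CJ .$$
This also holds outside $\Gamma$, where the right side is at most $2-\beta(1-q)(k_0-2)\le0$. Substitution in (3.9) proves the lemma. □

PROOF OF THEOREM 2.1. Lemma 3.1 with all $u_j=0$, together with (3.8), gives $E\tau\ge n(1-C_ag/J)$. This is the lower bound. For the upper bound, apply (3.3) with the original radius $Q$, with $h=0$, and with $z$ a large multiple of $1/J$. □

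PROOF OF THEOREM 2.2(a). Write $\sigma=\sigma(n)$ and $N=(\kappa(\beta)R\varepsilon n^2)^{1/(2\gamma+1)}$. By (3.4) and (3.5), $\Omega=o(N)$. Take $u_0=0$ and
$$u_j=(1-a)\frac{4q}{\beta\varepsilon n^2}\big(1-(\omega_j/N)^{2\gamma}\big)_+,\qquad \omega_j\ge\Omega .$$
Put $U=\frac12n^2\sum u_j^2$. Formulas (3.1) and (3.4) give
$$\sum\omega_j^{2\gamma}u_j\sim(1-a)R,\qquad H\sim(1-a)(4\gamma+1)\varepsilon\delta,\qquad U\sim(1-a)^2\frac{8\gamma q}{\beta}\delta.\tag{3.10}$$

Let $E_1$ refer to the prior of Lemma 3.1 with these $u_j$, and $E_0$ to that prior with all $u_j=0$. On $\mathscr S$, Hölder's inequality gives
$$\sum_I(1+\omega_j^{2\gamma})\theta_j^2\le\Delta+Q^{\gamma/\alpha}\Delta^{1-\gamma/\alpha}=o(R).$$
Also $H=o(R)$. So both priors are supported on $\mathscr F(\gamma,R)$, and the prior of $E_0$ is supported on $\mathscr F(\alpha,Q)$ as well.

The likelihood ratio of the two laws of the data is the martingale
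$$L_t=\prod_{j\notin I}\cosh(\sqrt{u_j}X_j(t))e^{-u_jt/2}.$$
Let $e_1,\dots,e_4$ be independent symmetric signs. For $k\le4$ and $t\le k_0n$,
$$E_0L_t^k=\prod_jE\exp\Big\{u_jt\sum_{i<l\le k}e_ie_l\Big\}=1+\binom k2\frac{t^2}{n^2}U+O(\sigma^4),$$
because $U=O(\sigma^2)$ and $\max_ju_jt=O(1/J)=o(\sigma^2)$. Consequently
$$E_0(L_t-1)^2=(t/n)^2U+O(\sigma^4),\qquad E_0(L_t-1)^4=O(\sigma^4).\tag{3.11}$$

Put $L=L_{\bar t}$. Lemma 3.1 says that $E_0\{L(z-\psi(z))\}\ge H/(\beta\varepsilon)-o(\sigma^2)$. By (3.8),
$$\frac{E_0\tau}n-1\ge\frac H{\beta\varepsilon}+E_0\big\{(1-L)(z-\psi(z))+\psi(z)-2az^2\big\}-o(\sigma^2).\tag{3.12}$$
If $|z|\le a$, the expression in braces is at least
$$-(1+a)|L-1||z|+(q-4a)z^2\ge-\frac{(1+a)^2}{4(q-4a)}(L-1)^2 .$$
If $|z|>a$, it is at least $-C|L-1|+ca^2\ge-C_a(L-1)^4$.

The processes $(L_t-1)^2$ and $(L_t-1)^4$ are submartingales, and $\bar t\le(1+a)n$ when $|z|\le a$. Thus (3.11) and (3.12) yield
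$$\frac{E_0\tau}n-1\ge\frac H{\beta\varepsilon}-\frac{(1+a)^4}{4(q-4a)}U-o(\sigma^2).$$
Divide by $\delta$, use (3.10), and let first $\varepsilon\to0$ and then $a\to0$. The right side tends to $(4\gamma+1)/\beta-2\gamma/\beta=(2\gamma+1)/\beta$, as required. □

PROOF OF THEOREM 2.2(b). Fix $f\in\mathscr H$. No constant in this part depends on $\alpha$ or $Q$.

*A likely event.* Let $\Lambda'$ consist of all averages of four, not necessarily distinct, members of $\Lambda$. Consider the sequences
$$w_j(t)(1-\lambda_j)^2,\qquad \lambda_j(1-\lambda_j),\qquad \lambda_j^2,$$
for $\lambda\in\Lambda'$ and integers $t\in[t_-,t_+]$, together with their pairwise differences. Let $\mathscr G$ be the event that (3.6) holds with $x=C_0g$ for all these sequences and all $\xi_j=(W_j(l)-W_j(k))/\sqrt{l-k}$ with $0\le k<l\le2t_+$.

The number of inequalities is bounded by a power of $1/\varepsilon$. So are the fourth moments of the losses, stopping times and quadratic statistics used below, and these powers do not depend on $C_0$. By the Cauchy–Schwarz inequality, we can fix $C_0$ so large that the complement of $\mathscr G$ contributes $O(\varepsilon^3)$ to each expectation taken below.

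For fixed $k,l,t$, the mean of $\hat B(\lambda;k,l,t)$ is $B(\lambda)-b(t)$, where
$$0\le b(t)=\sum(1-w_j(t))\theta_j^2\le RN(t)^{-2\gamma}\le C\varepsilon\sigma^2(t).$$
On $\mathscr G$, with $m=l-k$, its deviation from the mean is at most
$$C\big[\sqrt{gB(\lambda)/m}+\sqrt{gN(t)}/m+g/m\big].$$
By (3.4) and (3.5), on $\mathscr G$ and whenever $m\ge t/g$,
$$|\hat B(\lambda;k,l,t)-B(\lambda)+b(t)|+b(t)\le g^2\sigma(t)(B(\lambda)+\varepsilon).\tag{3.13}$$

*Localization of $\tau$.* Put $r(t)=\min_\Lambda\{B(\lambda)+V(\lambda,t)\}$. Let $t_f$ be the least real $t\ge t_-$ with $r(t)\le\varepsilon$. This time is deterministic, and the projection filter shows that $t_f\le t_+/2$. In the rest of this part, $\sigma=\sigma(t_f)$ and $\eta=\eta(t_f)$.

Since $-t\,\partial V/\partial t\ge\varepsilon/\ln^2t$ almost everywhere,
$$r(t)-r(t')\ge c\varepsilon g^{-2}\ln(t'/t),\qquad t_-\le t\le t'\le2t_+.\tag{3.14}$$

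We work on $\mathscr G$. At $t=\lfloor t_f(1+\eta)\rfloor$ we have $r(t)\le\varepsilon-c\varepsilon g^3\sigma$. By (3.13), condition (2.3) holds there, so $\hat t\le t_f(1+\eta)$.

Conversely, (2.3) and (3.13) imply $r(\hat t)\le\varepsilon+3g^2\sigma(\hat t)\varepsilon$. If $\hat t<t_f$, then $r(t_f)=\varepsilon$, and (3.14) gives $\ln(t_f/\hat t)\le Cg^4\sigma(\hat t)=o(1)$. Hence $\sigma(\hat t)\le2\sigma$ and $\ln(t_f/\hat t)\le\eta$. We conclude that
$$|\hat t/t_f-1|\le\eta,\qquad 1-5\eta\le t_1/t_f\le1-\eta,\qquad 1+\eta\le t_2/t_f\le1+5\eta.\tag{3.15}$$

Moreover, $r(t_2)\le\varepsilon-c\varepsilon g^3\sigma$ and $\varepsilon-\hat\varepsilon\le C\varepsilon\sigma^2$. By (3.13), condition (2.4) holds at $t_2$. Therefore
$$\hat\rho(\hat\lambda,\tau)\le\hat\varepsilon,\qquad |\tau/t_f-1|\le5\eta.\tag{3.16}$$

*Reduction to a deterministic filter.* Write $\rho(\lambda)=\rho(\lambda,\tau)$ and $b=b(\hat t)$. Define
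$$Z(\lambda)=\hat B(\lambda;\nu,t_1,\hat t)-B(\lambda)+b,$$
so that $\hat\rho(\lambda,t)=\rho(\lambda,t)-b+Z(\lambda)$. The loss of the filter $\lambda$ at time $\tau$ is $\rho(\lambda)+\Psi(\lambda)$, where
$$\Psi(\lambda)=-\frac2\tau\sum\lambda_j(1-\lambda_j)\theta_jW_j(\tau)+\frac1{\tau^2}\sum\lambda_j^2(W_j^2(\tau)-\tau).\tag{3.17}$$

Put $s=(g/t_f)^{1/2}$ and $d^2(\lambda,\bar\lambda)=\sum(\lambda_j-\bar\lambda_j)^2(\theta_j^2+1/\tau)$. On $\mathscr G$ both $\tau$ and $t_1-\nu$ are $t_f(1+o(1))$. Hence, for $\lambda,\bar\lambda\in\Lambda'$,
$$|Z(\lambda)-Z(\bar\lambda)|+|\Psi(\lambda)-\Psi(\bar\lambda)|\le C\big(s\,d(\lambda,\bar\lambda)+s^2\big).\tag{3.18}$$
We also have the identity
$$\rho\big((\lambda+\bar\lambda)/2\big)=\tfrac12\rho(\lambda)+\tfrac12\rho(\bar\lambda)-\tfrac14d^2(\lambda,\bar\lambda).\tag{3.19}$$

Let $\lambda^f$ minimize $\rho(\cdot,t_f)$ over $\Lambda$. It is deterministic, and $\rho(\lambda^f,t_f)\le\varepsilon$. Put
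$$d_1=d(\hat\lambda,\lambda^f),\qquad d_2=d(\hat\lambda,\lambda'),\qquad e=s(d_1+d_2)+s^2 .$$
By the minimality of $\lambda^f$, (3.16) and the Cauchy–Schwarz inequality,
$$\rho(\lambda^f)-\rho(\hat\lambda)\le|\tau^{-1}-t_f^{-1}|\,|D(\lambda^f)-D(\hat\lambda)|\le C\eta(\sqrt\varepsilon\,d_1+d_1^2).$$
Then (3.19) gives $\rho((\hat\lambda+\lambda^f)/2)\le\rho(\hat\lambda)+C_1\eta\sqrt\varepsilon\,d_1-d_1^2/5$ for a constant $C_1$.

Both $(\hat\lambda+\lambda^f)/2$ and $\hat\lambda$ compete in the definition of $\lambda'$. By (3.18),
$$\rho(\lambda')\le\rho(\hat\lambda)-\big(d_1^2/5-C_1\eta\sqrt\varepsilon\,d_1\big)_++Ce .$$
By (3.16) and (3.18),
$$\rho(\hat\lambda)\le\hat\varepsilon+b-Z(\lambda^f)+Ce,\qquad \Psi(\tilde\lambda)\le\Psi(\lambda^f)+Ce .$$
Applying (3.19) to $\tilde\lambda$, we obtain
$$\|\hat f-f\|^2\le\hat\varepsilon+b-Z(\lambda^f)+\Psi(\lambda^f)+\Big[Ce-\tfrac14d_2^2-\tfrac12\big(d_1^2/5-C_1\eta\sqrt\varepsilon\,d_1\big)_+\Big].\tag{3.20}$$
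Either $d_1\le10C_1\eta\sqrt\varepsilon$, or the positive part is at least $d_1^2/10$. In both cases the square bracket is at most $C(\eta s\sqrt\varepsilon+s^2)$.

*Taking expectations.* Let $\Psi^\circ$ be (3.17) at $\lambda=\lambda^f$, with the factors $2/\tau$ and $1/\tau^2$ replaced by $2/t_f$ and $1/t_f^2$. Optional stopping gives $E_f\Psi^\circ=0$. On $\mathscr G$, each of the two terms of $\Psi(\lambda^f)$ is $O(s\sqrt\varepsilon+s^2)$, so
$$|\Psi(\lambda^f)-\Psi^\circ|\le C\eta(s\sqrt\varepsilon+s^2).$$
Also $E_fZ(\lambda^f)=0$, because the observations after $\nu$ are independent of Stage 1.

On $\mathscr G$ we have $\hat\varepsilon+b\le\varepsilon-c\varepsilon\sigma^2/g$. By (3.5), both $\eta s\sqrt\varepsilon+s^2$ and $\varepsilon^3$ are $o(\varepsilon\sigma^2/g)$. Hence (3.20) gives, uniformly on $\mathscr H$,
$$E_f\|\hat f-f\|^2\le\varepsilon-(c-o(1))\varepsilon\sigma^2/g\le\varepsilon .\qquad\square$$

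PROOF OF THEOREM 2.2(c). Let $f\in\mathscr F(\alpha,Q)\subset\mathscr H$. Now write $\sigma=\sigma(n)$ and $\eta=\eta(n)$. The assumptions give $n/t_-\to\infty$ and $\Omega=o(M)$.

Let $\lambda^h\in\Lambda$ approximate $p^h$ within $\varepsilon^2/M$. Replacing $p^h$ by $\lambda^h$ adds only $O(\varepsilon)$ to the right side of (3.3), and $\varepsilon+J^{-1}=o(\sigma^2)$. Since $D(\lambda^h)\ge cJ$, we have $V(\lambda^h,t)=D(\lambda^h)/t$ for $n/2\le t\le2n$. Thus $r(t)\le\rho(\lambda^h,t)$ on this interval. Taking $h=0$ and $z=\sigma^2$ in (3.3), we get $t_f\le n(1+\sigma^2)$.

Suppose first that $t_f\le n(1-6\eta)$. The function $t\eta(t)$ is increasing, so (3.15) gives $\tau\le n$ on $\mathscr G$. Then $E_f\tau\le n+1$, which suffices.

Suppose now that $t_f>n(1-6\eta)$. Then $r(t_f)=\varepsilon$, and (3.3) with $z=t_f/n-1$ implies
$$0\le-2Ah+Ch^2+C\eta,\qquad |h|\le\tfrac14 .$$
Taking $h$ to be a small multiple of $A$ gives $A^2\le C\eta$. So the deterministic number $\beta_f=\beta+2A$ tends to $\beta$, uniformly in such $f$. On $\mathscr G$ we have $\hat t\sim n$ and $g/\ln\hat t\to\beta$. Hence
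$$\hat\varepsilon/\varepsilon=1-\delta+o(\sigma^2),\qquad t_1\le n(1-\eta/2).\tag{3.21}$$

Put $\zeta=Z(\lambda^0)/\varepsilon$. Fix $a>0$ and define
$$y=\frac{\zeta+\delta+a\sigma^2}{\beta_f}+\frac{\beta q\zeta^2}{\beta_f^3}.$$
On $\mathscr G$, (3.13) gives $|\zeta|+|y|\le Cg^2\sigma$. Since $|p_j^y-p_j|\le C|y|p_j(1-p_j)$, we have $d(\lambda^y,\lambda^0)\le C(|y|\sqrt\varepsilon+\varepsilon^2)$. By (3.18) and (3.5), $Z(\lambda^y)/\varepsilon=\zeta+o(\sigma^2)$.

Apply (3.3) with $h=z=y$, and note that $g^6\sigma^3=o(\sigma^2)$. On $\mathscr G$,
$$\frac{\hat\rho(\lambda^y,n(1+y))}{\varepsilon}\le1-\beta_fy+\beta qy^2+\zeta+o(\sigma^2)=1-\delta-a\sigma^2+o(\sigma^2)\le\frac{\hat\varepsilon}\varepsilon .$$
The function $\hat\rho(\lambda,t)$ is nonincreasing in $t$, and $t_1\le n(1+y)$ by (3.21). Therefore $\tau\le n(1+y)+1$ on $\mathscr G$, and
$$E_f\tau\le n(1+E_fy)+2.\tag{3.22}$$

Given Stage 1, the variable $\zeta$ has mean zero and variance
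$$\varepsilon^{-2}\sum_jw_j^2(\hat t)(1-\lambda_j^0)^4\Big(\frac2{m^2}+\frac{4\theta_j^2}m\Big),\qquad m=t_1-\nu .$$
The first inequality in (3.15) defines a Stage 1 event that contains $\mathscr G$. On this event $m\sim n$ and $M=o(N(\hat t))$, and the terms containing $\theta_j^2$ sum to $O(1/J)$. By (3.1) and (3.4), the variance is then
$$(1+o(1))\,\frac{2N(\hat t)}{\pi(n\varepsilon)^2}\cdot\frac{8\gamma^2}{(2\gamma+1)(4\gamma+1)}=(1+o(1))\,\frac{2\gamma\beta}q\,\delta .$$
It follows that
$$E_fy=\frac{\delta+a\sigma^2}\beta+\frac q{\beta^2}\cdot\frac{2\gamma\beta}q\,\delta+o(\sigma^2)=\Big(K+\frac a\beta+o(1)\Big)\sigma^2 .$$
Since $a>0$ is arbitrary, (3.22) completes the proof. □

PROOF OF COROLLARY 2.1. For (i), use $\mathscr E$ with $R=e^{-\sqrt g}$. By (2.1), $\sigma(n)\le g^{-21}$ eventually for every $\alpha\in(\gamma,2\gamma]$. Parts (b) and (c) of Theorem 2.2, together with Theorem 2.1, give the assertion.

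For (ii), suppose that such an estimate exists. Relabel its risk bound as $\varepsilon$ and pass to a sequence $\varepsilon\to0$. The estimate then satisfies (1.2), and its maximal mean stopping time on $\mathscr F(2\gamma,Q)$ is at most $n(1+x_\varepsilon)$ with $0<x_\varepsilon\to0$. Choose $R'\to0$ so slowly that $\ln R'=o(g)$ and $x_\varepsilon=o((R')^{1/(2\gamma+1)})$. Eventually (1.2) holds with $R'$ in place of $R$. This contradicts Theorem 2.2(a) and (2.1). □

## REFERENCES

ALLARD, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

AUDIBERT, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Adv. Neural Inf. Process. Syst.* **20**.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

BULL, A. D. and NICKL, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156** 889–919.

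CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

EFROMOVICH, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* **23** 1376–1392.

EFROMOVICH, S. (2007). Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Anal.* **26** 3–25.

EFROMOVICH, S. (2008). Nonparametric regression estimation with assigned risk. *Statist. Probab. Lett.* **78** 1748–1756.

EFROMOVICH, S. and PINSKER, M. S. (1989). Detecting a signal with an assigned risk. *Automat. Remote Control* **50** 1383–1390.

ERMAKOV, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

HALL, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. *Ann. Statist.* **9** 1229–1238.

INGSTER, YU. I. (1982). Minimax nonparametric detection of signals in white Gaussian noise. *Problems Inform. Transmission* **18** 130–139.

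JI, P. and NUSSBAUM, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

KANADE, V., REBESCHINI, P. and VAŠKEVIČIUS, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

NICKL, R. and SZABÓ, B. (2016). A sharp adaptive confidence ball for self-similar functions. *Stochastic Process. Appl.* **126** 3913–3934.

PINSKER, M. S. (1980). Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission* **16** 120–133.

ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

WOODROOFE, M. (1977). Second order approximations for sequential point and interval estimation. *Ann. Statist.* **5** 984–995.
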